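\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Parallel Time of Semi-Relaxed Optimal Transport:\\ Tight Bounds for the Functional Value and the OT Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iteration bound of the semi-relaxed Sinkhorn (SR--Sinkhorn) algorithm on $n$ points grows like $\tau\log n$, where $\tau$ is the weight of the marginal penalty. We determine how much of this growth a parallel algorithm can avoid. Time is measured by the depth of polynomial-size Boolean circuits with unbounded fan-in. In this model a minimum, an approximate sum, and hence a whole Sinkhorn iteration take constant time. For every fixed accuracy $\epsilon\le 1/4$, the time needed to approximate the semi-relaxed optimal transport value is
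\[
\Theta\Bigl(1+\frac{\log n}{1/\tau+\log\log n}\Bigr),\qquad\text{uniformly in }0<\tau\le\infty .
\]
The lower bound is unconditional and covers randomized algorithms. It shows that SR--Sinkhorn is optimal when $\tau\le1/\log\log n$. At $\tau=\infty$ it shows that even distinguishing OT distance $0$ from OT distance $0.99$, for costs in $\{0,1\}$, takes time $\Omega(\log n/\log\log n)$. In particular, the size of a maximum bipartite matching has no constant-factor approximation in $\mathsf{AC}^0$. The main tool is a new switching lemma for random restrictions whose ones all lie in a few rows and columns.
\end{abstract}

\section{Introduction}
Optimal transport (OT) owes much of its use in machine learning to the Sinkhorn algorithm, whose iterations consist of independent row and column sums and therefore parallelize well \cite{Cut}. For costs in $[0,1]$, it approximates the OT distance within $\epsilon$ in $O(\log n/\epsilon^2)$ iterations \cite{AWR,DGK}. Later parallel methods improve the dependence on $\epsilon$ \cite{JST} or replace scaling by combinatorial steps \cite{LRZ}, but their bounds retain a factor $\log n$. He \cite{He} removes this factor under a density condition on the kernel, and gives lower bounds for the Sinkhorn iteration itself when the condition fails. Another line of work changes the problem by replacing marginal constraints with penalties \cite{BSR,CPSV,Pham}. In semi-relaxed OT (SROT), one marginal is kept and the other is penalized with weight $\tau$. Le et al.\ \cite{Le} and Fukunaga and Kasai \cite{FK} bound the iteration count of SR--Sinkhorn by $O(1+\tau\log n/\epsilon)$ times a logarithmic factor. The latter paper also bounds the marginal constraint gap and the OT distance gap. Recent work accelerates relaxed solvers \cite{Gen} or makes each iteration cheaper \cite{Ouy}.

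This paper starts from the question behind \cite{FK}: what is gained by relaxing a constraint? At $\tau=0$ every column chooses its cheapest row, so one round of minima and one average give the value. As $\tau$ grows, the bound of \cite{FK} calls for more and more rounds. An upper bound cannot tell us whether these rounds are required by the problem or only by SR--Sinkhorn. A different method, perhaps with many more processors, might need only a constant number. We rule this out, and find the optimal parallel time for every $\tau$.

\medskip\noindent{\bf Our contributions.}
\begin{itemize}
\item[(i)] {\bf tight time bounds for the functional value.} We prove the formula in the abstract, together with a lower bound that tracks $\epsilon$ and the entropy parameter $\eta$. Depth lower bounds for \emph{exact} matching follow from those for parity \cite{FSS,CSV,Has,BH}. They reflect the difficulty of exact counting, which disappears at constant accuracy \cite{AB,Ajt}. For \emph{approximate} matching, the closest results are the lower bound of Kuhn, Moscibroda and Wattenhofer \cite{KMW} for algorithms that communicate only along edges, and the locally indistinguishable graphs of Kapralov et al.\ \cite{KMNT}. Those arguments limit what an algorithm can see, whereas a circuit sees the whole cost matrix. We know of no earlier superconstant depth bound for approximating OT or matching size to constant accuracy by unbounded fan-in circuits.

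\item[(ii)] {\bf the price of a small marginal constraint gap.} Scaling methods return plans that violate the marginals slightly \cite{AWR,FK}. We show that any nontrivial pair of constant guarantees on the marginals and the cost already requires time $\Omega(\log n/\log\log n)$, whatever penalty is used. In constant time, some row must be overloaded by a factor $n^{\Omega(1)}$.

\item[(iii)] {\bf an almost maximal OT distance gap.} Circuits of constant depth $d$ need size $\exp(n^{\Omega(1/d)})$ to distinguish OT distance $0$ from $1-n^{-\Omega(1/d)}$. For a black-box cost on $\{0,1\}^h$, it follows that approximating the OT distance lies outside the polynomial hierarchy.
\end{itemize}

{\bf Section 2} defines the problems and the model, and {\bf Section 3} recalls SR--Sinkhorn. {\bf Section 4} states the results and derives the lower bounds from three lemmas. The supplementary material proves these lemmas and the upper bounds.

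\section{Preliminaries}
Logarithms are natural, $\Delta^n$ is the probability simplex, and $y_+=\max\{y,0\}$. For nonnegative arrays, $\KL(x,y)=\sum_i\bigl(x_i\log(x_i/y_i)-x_i+y_i\bigr)$. Throughout, $n$ is a sufficiently large power of two and $\kappa\ge1$ is a fixed integer. An \emph{instance} consists of $C\in[0,1]^{n\times n}$ and positive vectors $a,b\in\Delta^n$. All their entries are multiples of $n^{-\kappa}$, written in binary.

\subsection{Optimal transport}
The OT distance is
\[
\OT=\min\{\ip CT: T\ge0,\ T\one=a,\ T^{\top}\one=b\}.
\]
Suppose that $a,b$ are uniform and $C\in\{0,1\}^{n\times n}$. Then $\OT=1-\nu/n$, where $\nu$ is the maximum size of a matching in the bipartite graph of zero entries. By K\H onig's theorem, $\nu$ is also the minimum size of a vertex cover of that graph.

\subsection{Semi-relaxed optimal transport}
For $0<\tau\le\infty$ and $\eta\ge0$, put
\begin{equation}\label{eq:V}
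V_{\tau,\eta}=\min_{T\ge0,\ T^\top\one=b}\ \ip CT+\tau\KL(T\one,a)+\eta\KL(T,ab^\top).
\end{equation}
For $\tau=\infty$ the middle term means the constraint $T\one=a$. Thus $V_{\tau,0}$ is the SROT value and $V_{\infty,0}=\OT$. All our lower bounds use uniform marginals, for which \eqref{eq:V} differs from the entropic objective of \cite{FK} only by a known constant. Since $T_{ij}\le b_j$, every feasible plan satisfies
\begin{equation}\label{eq:bias}
0\le\KL(T,ab^\top)\le\kappa\log n .
\end{equation}

\subsection{Parallel computation}
A \emph{circuit} consists of AND and OR gates of unbounded fan-in, with free negations. Its \emph{size} is the number of gates. Its \emph{depth}, taken to be at least one, is the largest number of gates on a path. A circuit may depend arbitrarily on $n,\tau,\eta,\epsilon$. A \emph{randomized circuit} is a distribution over circuits obeying given size and depth bounds. A \emph{word} has $O(\log n)$ bits.

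Time $d$ on a concurrent-read concurrent-write parallel RAM, with polynomially many processors operating on words, can be simulated in depth $O(d)$ and polynomial size \cite{SV}. Our lower bounds therefore apply to such machines. The following operations have constant depth and polynomial size.
\begin{itemize}
\item[(P1)] Any function of a constant number of words, by table lookup.
\item[(P2)] The maximum or minimum of $n^{O(1)}$ reals, each encoded by a word, by making all pairwise comparisons.
\item[(P3)] The sum of $n^{O(1)}$ nonnegative reals, each encoded by a word, up to a factor $1\pm(\log n)^{-2}$.
\end{itemize}
For (P3) we use the approximate counting theorem \cite{AB,Ajt}: for each fixed $c$, circuits of constant depth and size $N^{O(1)}$ count the ones among $N$ bits up to a factor $1\pm(\log N)^{-c}$. To add $y_1,\dots,y_N$, find their maximum $M$. If $M>0$, write each $\lfloor nNy_i/M\rfloor$ in unary and count the ones. The rounding loses at most $M/n$.

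Exact sums of $n$ numbers do \emph{not} have constant depth in this model. Our lower bounds make no claim about circuits with exact threshold gates.

\section{SR--Sinkhorn algorithm}
Let $0<\tau<\infty$, $\eta>0$ and $\lambda=\tau/(\tau+\eta)$. Starting from $u=0$, SR--Sinkhorn alternates $v\leftarrow\mathcal V(u)$ and $u\leftarrow\mathcal U(v)$, where
\[
\mathcal V(u)_j=-\eta\log\sum_i a_ie^{(u_i-C_{ij})/\eta},\qquad
\mathcal U(v)_i=-\lambda\eta\log\sum_j b_je^{(v_j-C_{ij})/\eta}.
\]
The next lemma restates known facts \cite{CPSV,Le,FK} in our normalization.

\begin{lemma}\label{lem:sink}
In the maximum norm, $\mathcal V$ is $1$-Lipschitz and $\mathcal U$ is $\lambda$-Lipschitz. The fixed point $(u^*,v^*)$ satisfies $\|u^*\|_\infty\le1$, $v^*\in[-1,2]^n$ and $V_{\tau,\eta}=\ip b{v^*}$.
\end{lemma}
\begin{proof}
Log-sum-exp is $1$-Lipschitz in the maximum norm. This gives the first claim and a unique fixed point. The matrix $T_{ij}=a_ib_je^{(u_i^*+v_j^*-C_{ij})/\eta}$ has column sums $b_j$ and row sums $r_i=a_ie^{-u_i^*/\tau}$. Hence
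\[
C_{ij}+\tau\log(r_i/a_i)+\eta\log\bigl(T_{ij}/(a_ib_j)\bigr)=v_j^*.
\]
This is the optimality condition of \eqref{eq:V}, and summing it against $T$ gives the value. The formula for $\mathcal U$ gives $|u_i^*-u_{i'}^*|\le1$, while $\sum_ir_i=1$ gives $\min u^*\le0\le\max u^*$. The bounds on $u^*$ and $v^*$ follow.
\end{proof}

\section{Main results}
We treat the three quantities of \cite{FK} in turn: the functional value, the marginal constraint gap and the OT distance gap. All three lower bounds come from one decision problem.

\begin{definition}[$\epsilon$-approximation and $\delta$-separation]
A randomized circuit \emph{$\epsilon$-approximates} $V_{\tau,\eta}$ if, on every instance, with probability at least $2/3$ it outputs a word encoding a number within $\epsilon$ of $V_{\tau,\eta}$.

A randomized circuit whose inputs are the edge indicators of a bipartite graph with $m$ vertices on each side \emph{$\delta$-separates} if it accepts every graph with a perfect matching, and rejects every graph with a vertex cover of size at most $\delta m$, each with probability at least $2/3$.
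\end{definition}

\subsection{Time complexity of the functional value based on a new switching lemma}

\begin{theorem}[lower bound for the functional value]\label{thm:lower}
For each $A\ge2$ there is $c_A>0$ with the following property. Let $0<\tau\le\infty$, $\eta\ge0$ and $1/n\le\epsilon\le1/4$. Every randomized circuit of size at most $\exp((\log n)^A)$ that $\epsilon$-approximates $V_{\tau,\eta}$ has depth at least
\[
c_A\,\frac{\min\{\log n,\ \epsilon/\eta\}}{\epsilon/\tau+\log\log n}.
\]
This holds even for uniform marginals and costs taking two values.
\end{theorem}

\begin{theorem}[upper bounds for the functional value]\label{thm:upper}
Deterministic circuits of polynomial size $\epsilon$-approximate $V_{\tau,\eta}$ in the following depths.
\begin{itemize}
\item[(a)] If $0<\tau\le1$, $0\le\eta\le1$ and $1/\log n\le\epsilon\le1/4$, then SR--Sinkhorn gives depth
\[
O\Bigl(\bigl(1+\tau\min\{\log n/\epsilon,\ 1/\eta\}\bigr)\log(1/\epsilon)\Bigr).
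\]
\item[(b)] If $\eta=0$ and $\epsilon$ is fixed, depth $O(\log n/\log\log n)$ suffices, uniformly in $0<\tau\le\infty$.
\end{itemize}
\end{theorem}

Using (a) for $\tau\le1/\log\log n$ and (b) otherwise, we obtain the main result.

\begin{corollary}[parallel time of SROT]\label{cor:main}
Fix $0<\epsilon\le1/4$. Uniformly in $0<\tau\le\infty$, the least depth in which polynomial-size circuits, deterministic or randomized, $\epsilon$-approximate $V_{\tau,0}$ is
\[
\Theta\Bigl(1+\frac{\log n}{1/\tau+\log\log n}\Bigr).
\]
In particular, constant depth is possible if and only if $\tau=O(1/\log n)$.
\end{corollary}

The proof of Theorem~\ref{thm:lower} simplifies a circuit one layer at a time by fixing inputs at random \cite{FSS,Has}. Setting edges to $1$ independently would create a large matching and decide the problem. We therefore put ones only next to a small random set of vertices.

\begin{definition}[hub restriction]
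Let $H$ be a finite simple graph with a Boolean variable $x_e$ for each edge. Put each vertex into a set $S$ of \emph{hubs} with probability $\beta$. Give each edge a label $\ell_e$, equal to $*$, $1$ or $0$ with probabilities $p$, $q$ and $1-p-q$. All choices are independent. The restriction $\rho=\rho[\ell,S]$ is
\[
\rho(e)=\begin{cases}*\ \text{(free)}&\text{if }\ell_e=*,\\ 1&\text{if $\ell_e=1$ and $e$ has an endpoint in $S$},\\ 0&\text{otherwise.}\end{cases}
\]
\end{definition}

We need three lemmas, proved in Sections A and B. A DNF of width $w$ is an OR of \emph{terms}, each an AND of at most $w$ literals on distinct variables.

\begin{lemma}[hub switching lemma]\label{lem:switch}
Let $w\ge1$ be an integer, $0<\beta\le1/2$, $q=1/(4w)$ and $p=\beta^2/(2^{14}w^5)$. For every graph $H$ and every DNF $F$ of width $w$ in its edge variables,
\[
\Pr\bigl[F|_\rho\text{ has no decision tree of depth at most }w\bigr]\le2^{-w}.
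\]
\end{lemma}

\begin{lemma}[hardness of separation]\label{lem:gap}
Let $0<\delta<1$. If a randomized circuit of size at most $s$, where $s\ge2$, and depth at most $d$ $\delta$-separates graphs with $m$ vertices on each side, then
\[
m\le\bigl(10^3\,d\log s/\delta\bigr)^{10(d+1)}.
\]
\end{lemma}

\begin{lemma}[from graphs to transport]\label{lem:embed}
Let $m$ divide $n$, let $0<\gamma\le1$, and let $x\in\{0,1\}^{m\times m}$ be a bipartite graph. Split the rows into $m$ equal groups, and likewise the columns. Put $C_{ij}=\gamma(1-x_{IJ})$ for $i$ in group $I$ and $j$ in group $J$, and take uniform marginals.

If $x$ has a perfect matching, then $V_{\tau,\eta}\le\eta\log m$. If $x$ has a vertex cover of size at most $\delta m$, then $V_{\tau,\eta}\ge\gamma(1-2\delta e^{\gamma/\tau})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d$ be the depth and $L=\min\{\log n,\epsilon/\eta\}$. We may assume $d\le\log n$. Let $m$ be the largest power of two with $\log m\le L$. Let $\gamma\le1$ be the power of two in $[4\epsilon,8\epsilon)$, and put $\delta=e^{-\gamma/\tau}/10$.

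Feed the circuit the instance of Lemma~\ref{lem:embed}. Each input bit is a constant or a literal of $x$. The value is at most $\epsilon$ when $x$ has a perfect matching. It is at least $0.8\gamma\ge3.2\epsilon$ when $x$ has a cover of size at most $\delta m$. Comparing the output with $2.1\epsilon$ therefore gives a circuit that $\delta$-separates, of depth at most $d+2$ and size at most $\exp(2(\log n)^A)$. For large $n$, Lemma~\ref{lem:gap} yields
\[
L-1\le\log m\le10(d+3)\bigl(8\epsilon/\tau+(A+2)\log\log n\bigr).
\]
Since $d\ge1$, the theorem follows.
\end{proof}

\begin{remark}
If $\tau\le\epsilon/\log\log n$, the lower bound is $\Omega(\tau\min\{\log n/\epsilon,1/\eta\})$. In this range, the factors $\tau/\eta$ and $\tau\log n/\epsilon$ in the analysis of \cite{FK} are forced on every algorithm in the model, and Theorem~\ref{thm:upper}(a) is optimal up to $O(\log(1/\epsilon))$. For fixed $\epsilon$ and all $\tau\le1$, it is optimal up to $O(\log\log n)$.
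\end{remark}

\begin{remark}
Lemma~\ref{lem:gap} cannot be obtained by substituting constants and literals of an $N$-bit parity instance for the edges. If the resulting graph has a perfect matching, some variable controls at most $m/N$ of its edges. Flipping that variable changes the parity but leaves a matching of size at least $(1-1/N)m$.

Restrictions designed to preserve a target problem are a classical device \cite{Has,AGH,RST}, and the graphs produced by our restrictions have the many degree scales familiar from \cite{KMW}. The new difficulty is that each variable depends on two hub decisions, and each hub decision affects a whole row or column.
\end{remark}

\subsection{Time complexity of the marginal constraint gap}
We now let the circuit output a nonnegative matrix $T$, one word per entry. We measure the marginal constraint gap in $\ell_1$ or by relative overload, so that its scale does not shrink with $n$.

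\begin{theorem}[lower bound for approximately feasible plans]\label{thm:plan}
Fix $A\ge2$ and let $a,b$ be uniform. Consider a randomized circuit of size at most $\exp((\log n)^A)$ that meets one of the following guarantees with probability at least $2/3$ on every $C\in\{0,1\}^{n\times n}$.
\begin{itemize}
\item[(a)] Suppose $\|T\one-a\|_1+\|T^\top\one-b\|_1\le\epsilon_c$ and $\ip CT\le\OT+\epsilon_d$, for fixed $\epsilon_c,\epsilon_d\ge0$ with $\epsilon_c+\epsilon_d<1$. Then the depth is $\Omega(\log n/\log\log n)$.
\item[(b)] Suppose $T^\top\one=b$, $T\one\le\Gamma a$ and $\ip CT\le\OT+1/4$, where $\Gamma\ge1$. Then the depth is $\Omega\bigl(\log n/(\log\Gamma+\log\log n)\bigr)$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $C_{ij}=1-x_{ij}$. If $x$ has a perfect matching, then $\ip CT$ is at most $\epsilon_d$ in (a) and at most $1/4$ in (b). Suppose instead that rows $R$ and columns $Q$ form a cover of size at most $\delta n$. Then
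\[
\ip CT\ge\sum_{i\notin R}(T\one)_i-\sum_{j\in Q}(T^\top\one)_j .
\]
In (a) this is at least $1-\delta-\epsilon_c$, and we choose $\delta=(1-\epsilon_c-\epsilon_d)/2$. In (b) it is at least $1-\Gamma\delta$, and we choose $\delta=1/(2\Gamma)$. In both cases the two possibilities differ by a positive constant. By (P3), constantly many more layers give a circuit that $\delta$-separates. Apply Lemma~\ref{lem:gap} with $m=n$, as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Time complexity of the OT distance gap}
For the OT distance, the lower bound holds even when the two possible values are almost as far apart as they can be.

\begin{theorem}[size--depth tradeoff for the OT distance]\label{thm:ot}
Let $a,b$ be uniform and $0<\delta<1$. Suppose that a randomized circuit of size $s\ge2$ and depth $d$ distinguishes $\OT=0$ from $\OT\ge1-\delta$, with probability at least $2/3$, for $C\in\{0,1\}^{n\times n}$. Then
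\[
\log s\ge\frac{\delta\,n^{1/(10(d+1))}}{10^3\,d}.
\]
The same bound holds for distinguishing $W_1=1$ from $W_1\ge3-2\delta$, where $W_1$ is the Wasserstein distance between two given lists of $n$ equally weighted points in $(\mathbb R^n,\ell_\infty)$.
\end{theorem}
\begin{proof}
The first statement is Lemma~\ref{lem:gap} with $m=n$ and $C_{ij}=1-x_{ij}$. For the second, take the points $X_i=(2C_{i1},\dots,2C_{in})$ and $Y_j=\one-2e_j$, where $e_j$ is a standard basis vector. Then $\|X_i-Y_j\|_\infty=1+2C_{ij}$, so $W_1=1+2\,\OT$.
\end{proof}

Take $\delta=n^{-1/(20(d+1))}$. For constant $d$, the theorem shows that approximating the size of a maximum matching within a factor $n^{\Omega(1/d)}$ requires circuits of size $\exp(n^{\Omega(1/d)})$.

\begin{corollary}[black-box costs]
There is an oracle giving a cost $\{0,1\}^h\times\{0,1\}^h\to\{0,1\}$ for every $h$, with two properties. The OT distance between the uniform distributions is always $0$ or at least $3/4$. The language of strings $1^h$ for which it is $0$ lies outside the polynomial hierarchy relative to the oracle.
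\end{corollary}
\begin{proof}
Enumerate the polynomial-time oracle machines with a bounded number of alternations, and start with all costs zero. For the next machine, choose $h$ larger than all lengths used or queried at earlier stages. Its answer on $1^h$, as a function of the cost matrix for that $h$, is computed by a circuit of constant depth and size $2^{h^{O(1)}}$ \cite{FSS}. Apply Theorem~\ref{thm:ot} with $n=2^h$ and $\delta=1/4$. If $h$ is large enough, the machine errs on some matrix with OT distance $0$ or at least $3/4$. Install that matrix and continue.
\end{proof}

\section{Conclusion}
At fixed accuracy, relaxing a marginal reduces parallel time by more than a constant factor exactly when $\tau=o(1/\log\log n)$, and SR--Sinkhorn attains the whole saving. For larger $\tau$, SROT takes the same time as OT, namely $\Theta(\log n/\log\log n)$. We have not determined the dependence on $\epsilon$ for large $\tau$, and for $\eta>0$ our bounds need not match when $\tau\gg1/\log\log n$. We also do not know whether the lower bound holds for Euclidean costs.

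\clearpage
\appendix
\begin{center}{\bf\Large Supplementary}\end{center}
\begin{itemize}
\item {\bf Section A} proves the hub switching lemma (Lemma~\ref{lem:switch}).
\item {\bf Section B} proves Lemmas~\ref{lem:gap} and~\ref{lem:embed}.
\item {\bf Section C} proves the upper bounds (Theorem~\ref{thm:upper}).
\end{itemize}

\section{Proof of the hub switching lemma}
We use Razborov's encoding method \cite{Raz,Bea}: each bad outcome is mapped to a much more likely one, from which it can be recovered with little advice. The usual encoding only fixes free variables, so falsified terms stay falsified. Here, making a free edge equal to $1$ may require a new hub. That changes edges which were already fixed, and it can make earlier terms true. The key observation is that any such term must touch a new hub, so the decoder can use it to find that hub and undo the change.

\subsection{A long branch}
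Order the terms of $F$. A partial assignment \emph{falsifies} a term if it makes some literal false, and \emph{satisfies} it if it makes every literal true.

The canonical decision tree for $F|_\rho$ repeatedly takes the first term that is not falsified. It outputs $0$ if there is none, and $1$ if that term is satisfied. Otherwise it queries all free variables of the term and repeats. Call $(\ell,S)$ \emph{bad} if this tree has depth greater than $w$.

For each bad pair, fix a branch with more than $w$ queries. Cut it after the first term at which the number of queries exceeds $w$. We obtain terms $D_1,\dots,D_k$, disjoint nonempty edge sets $E_1,\dots,E_k$, and answers $\pi_i\in\{0,1\}^{E_i}$. Let $\alpha_0=\rho$, and let $\alpha_i$ extend $\alpha_{i-1}$ by $\pi_i$. Then:
\begin{itemize}
\item $D_i$ is the first term not falsified by $\alpha_{i-1}$;
\item $E_i$ is the set of all edges of $D_i$ that are free in $\alpha_{i-1}$;
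\item $E^*=E_1\cup\dots\cup E_k$ has size $t$, where $w<t\le2w$.
\end{itemize}
Let $W$ be the set of endpoints of edges in $E^*$, so $|W|\le2t$. Let $B$ be the set of edges that occur in some $D_i$ and have $\ell_e=1$ but $\rho(e)=0$. Note that $B\cap E^*=\emptyset$.

\subsection{Encoding}
Put $S'=S\cup W$, and define new labels by
\[
\ell'_e=\begin{cases}
1&\text{if $e\in E_i$ and $x_e$ occurs positively in $D_i$},\\
0&\text{if $e\in E_i$ and $x_e$ occurs negatively in $D_i$},\\
0&\text{if }e\in B,\\
\ell_e&\text{otherwise.}
\end{cases}
\]
Write $\mu$ for the probability of a pair of labels and hubs. Since $1-p-q\ge1/2\ge q$,
\begin{equation}\label{eq:ratio}
\mu(\ell,S)\le\beta^{-2t}\,(p/q)^t\,(2q)^{|B|}\,\mu(\ell',S').
\end{equation}

The decoder will discover $W$ one vertex at a time. For a proper subset $U$ of $W$, let $i=i(U)$ be the least index such that some edge of $E_i$ has an endpoint outside $U$. Put $S_U=S\cup(W\setminus U)$. Define a partial assignment $z_U$ as follows. Start with $\rho[\ell',S_U]$. Overwrite $E_1,\dots,E_{i-1}$ by $\pi_1,\dots,\pi_{i-1}$. Finally, give the value $\ell'_e$ to each $e\in E_i$ with both endpoints in $U$.

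\begin{lemma}\label{lem:find}
The assignment $z_U$ satisfies some term. The first term it satisfies contains an edge with an endpoint in $W\setminus U$.
\end{lemma}
\begin{proof}
We first check that $z_U$ satisfies $D_i$. Let $e$ be an edge of $D_i$.
\begin{itemize}
\item If $e\in E_j$ with $j<i$, then $z_U(e)=\alpha_{i-1}(e)$. The literal is true because $\alpha_{i-1}$ does not falsify $D_i$.
\item If $e\in E_i$, then $z_U(e)=\ell'_e$. Indeed, either $e$ was overwritten, or it has an endpoint in $W\setminus U\subseteq S_U$. The literal is true by the choice of $\ell'_e$.
\item Otherwise $\rho$ fixes $e$ and makes its literal true. If $\rho(e)=1$, then $\ell'_e=1$ and $e$ touches $S\subseteq S_U$, so $z_U(e)=1$. If $\rho(e)=0$, then $\ell_e=0$ or $e\in B$, so $\ell'_e=0$ and $z_U(e)=0$.
\end{itemize}

Let $D$ be the first term satisfied by $z_U$. If $D=D_i$, the conclusion holds by the definition of $i$. Otherwise $D$ precedes $D_i$, so $\alpha_{i-1}$ falsifies it. Hence $D$ contains an edge $e$ to which $\alpha_{i-1}$ and $z_U$ give opposite Boolean values.

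This edge is not in $E_j$ for $j<i$, where the two assignments agree. It is not in $E_j$ for $j\ge i$, where $\alpha_{i-1}$ is free. It is not in $B$, where both are $0$. Thus $\ell'_e=\ell_e$, and the disagreement comes from replacing $S$ by $S_U$. So $e$ has an endpoint in $S_U\setminus S\subseteq W\setminus U$.
\end{proof}

Starting from $U=\emptyset$, repeatedly add to $U$ a vertex supplied by Lemma~\ref{lem:find}. This lists all of $W$. The advice has three parts.
\begin{enumerate}
\item For each vertex in the list, give its position among the at most $2w$ endpoints in the term that supplied it, and one bit saying whether it belongs to $S$. Pad to $2t$ entries. There are at most $(4w)^{2t}$ possibilities.
\item For each edge of $E_1,\dots,E_k$ in order, give the positions of its two endpoints in the list, its answer, and one bit saying whether it is the last edge of its set $E_i$. There are at most $(16t^2)^t$ possibilities.
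\item Give $B$ as a subset of the at most $wt$ literal positions in $D_1,\dots,D_k$, using the first occurrence of each edge.
\end{enumerate}

\subsection{Decoding and counting}
We claim that $t$, $(\ell',S')$ and the advice determine $(\ell,S)$. The largest position in part 2 is $|W|$. Suppose the decoder knows a proper initial segment $U$ of the list. It obtains $S_U$ from $S'$ by deleting those vertices of $U$ that part 1 marks as outside $S$. Since $H$ is simple, part 2 identifies every edge of $E^*$ with both endpoints in $U$, along with its set and its answer. Part 2 also gives $i(U)$. The decoder can therefore form $z_U$, find the first satisfied term, and read the next vertex from part 1.

At the end it knows $W$, $S$, and all $E_i$ and $\pi_i$. It recovers $\rho$ from $\rho[\ell',S]$ by freeing $E^*$. This does not require knowing $B$, because both restrictions vanish on $B$. Running the canonical tree with the answers $\pi_i$ now gives $D_1,\dots,D_k$. Part 3 then gives $B$, and hence $\ell$. This proves the claim.

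For fixed $t$ and fixed advice, the map $(\ell,S)\mapsto(\ell',S')$ is thus injective, so the probabilities of its images sum to at most one. Moreover,
\[
\sum_{B\subseteq\{1,\dots,wt\}}(2q)^{|B|}=(1+2q)^{wt}\le e^{t/2}\le2^t .
\]
Summing \eqref{eq:ratio} and using $t\le2w$ and $1/q=4w$, we obtain
\[
\Pr[\text{bad}]\le\sum_{t=w+1}^{2w}\Bigl(16w^2\cdot64w^2\cdot2\cdot\frac{4wp}{\beta^2}\Bigr)^t
=\sum_{t=w+1}^{2w}2^{-t}\le2^{-w}.
\]
This proves Lemma~\ref{lem:switch}.\qed

\section{Proofs of the remaining lower bound lemmas}

\subsection{Proof of Lemma~\ref{lem:gap}}
Put $w=\lceil\log_2(100s)\rceil\le13\log s$ and $\beta=\delta/(200d)$, and take $p,q$ as in Lemma~\ref{lem:switch}. Then
\[
1/p=2^{14}w^5(200d/\delta)^2\le(10^3d\log s/\delta)^5 .
\]
Suppose the conclusion fails. Then $p^{d+1}\ge m^{-1/2}$, and in particular $m\ge2^{56}$.

\medskip\noindent{\bf Two random graphs.} Let $H_0$ be the complete bipartite graph. For $i=1,\dots,d$, draw a hub restriction $\rho_i$ on $H_{i-1}$ with fresh randomness. Let $S_i$ be its hubs, and let $H_i$ be the graph of its free edges on the same vertex set.

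Complete $\rho_1,\dots,\rho_d$ to an input in two ways. In $X^0$, set every edge of $H_d$ to $0$. In $X^1$, set each edge of $H_d$ to $1$ independently with probability $p$, and to $0$ otherwise. The law of $(X^0,X^1)$ depends only on $m,s,d,\delta$.

\medskip\noindent{\bf $X^0$ has a small cover.} Every edge of $X^0$ touches $S_1\cup\dots\cup S_d$. This set has expected size at most $2md\beta=\delta m/100$. By Markov's inequality, it has size at most $\delta m$ with probability at least $0.99$.

\medskip\noindent{\bf $X^1$ has a perfect matching.} The edges added in the last step form a random bipartite graph in which edges appear independently with probability $p^{d+1}\ge m^{-1/2}$. If it has no perfect matching, Hall's theorem gives an empty $k\times(m+1-k)$ submatrix for some $1\le k\le m$. By symmetry we may take $k\le(m+1)/2$ at the cost of a factor two. The probability is therefore at most
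\[
2\sum_{1\le k\le(m+1)/2}\binom mk\binom m{k-1}e^{-k\sqrt m/2}
\le2\sum_{k\ge1}\bigl(m^2e^{-\sqrt m/2}\bigr)^k<0.01 .
\]

\medskip\noindent{\bf No small circuit distinguishes them.} Fix a deterministic circuit of size at most $s$ and depth at most $d$. Say that a gate has level $i$ if the longest path from an input to it contains $i$ gates.

Suppose that, after $\rho_1,\dots,\rho_{i-1}$, all inputs and all gates of level less than $i$ have decision trees of depth at most $w$. This is true for $i=1$. Each gate of level $i$ then computes a DNF of width $w$ on $H_{i-1}$, or the negation of one. Conditionally on the earlier restrictions, Lemma~\ref{lem:switch} gives it a decision tree of depth at most $w$ after $\rho_i$, except with probability $2^{-w}$. Further restrictions do not increase decision tree depth. By a union bound over the gates, the output has such a tree after $\rho_d$, except with probability $s2^{-w}\le0.01$.

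Follow the branch of this tree on which every answer is $0$. This is the branch taken by $X^0$. The input $X^1$ leaves it with probability at most $wp\le0.01$. So the outputs on $X^0$ and $X^1$ differ with probability at most $0.02$. By averaging, the same holds for a randomized circuit.

A circuit that $\delta$-separates, however, accepts $X^1$ with probability at least $0.66$ and accepts $X^0$ with probability at most $1/3+0.01$. This is a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:embed}}
Given a perfect matching, put $T_{ij}=m/n^2$ on the matched blocks and $T_{ij}=0$ elsewhere. This plan has uniform marginals, zero cost and $\KL(T,ab^\top)=\log m$.

Now suppose there is a cover of size at most $\delta m$. Let $R$ and $Q$ be the rows and columns in its groups, so each has uniform mass at most $\delta$. Take a feasible $T$, and put $r=T\one$ and $r(R)=\sum_{i\in R}r_i$. Entries outside these rows and columns cost $\gamma$, so
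\[
\ip CT\ge\gamma\bigl(1-r(R)-\delta\bigr).
\]
If $\tau=\infty$, then $r(R)\le\delta$ and we are done. Otherwise the Fenchel--Young inequality gives
\[
\gamma r_i\le\tau\bigl(r_i\log(r_i/a_i)-r_i+a_i\bigr)+\tau a_i\bigl(e^{\gamma/\tau}-1\bigr).
\]
Sum over $i\in R$. Every summand of $\KL(r,a)$ is nonnegative, and $e^y-1\le ye^y$, so
\[
\gamma\,r(R)\le\tau\KL(r,a)+\gamma\delta e^{\gamma/\tau}.
\]
Hence $\ip CT+\tau\KL(r,a)\ge\gamma(1-2\delta e^{\gamma/\tau})$. The entropic term is nonnegative.\qed

\section{Proofs of the upper bounds}

\subsection{Proof of Theorem~\ref{thm:upper}(a)}
Replace $\eta$ by $\max\{\eta,\epsilon/(2\kappa\log n)\}$. By \eqref{eq:bias}, this changes the value by at most $\epsilon/2$.

Run SR--Sinkhorn with the sums computed by (P3) and the potentials rounded to multiples of $1/n$. Each half-step has constant depth. Its error in the maximum norm is at most $2\eta(\log n)^{-2}+1/n$, which is at most $\eta\epsilon/20$ for large $n$. Let $e_k$ be the distance from the $k$th computed $u$ to $u^*$. Lemma~\ref{lem:sink} gives $e_0\le1$ and $e_{k+1}\le\lambda e_k+\eta\epsilon/10$. Therefore
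\[
e_k\le\lambda^k+(\tau+\eta)\epsilon/10\le\lambda^k+\epsilon/5 .
\]
In particular, all potentials stay bounded and fit in a word.

For $k=\lceil(1+\tau/\eta)\log(10/\epsilon)\rceil$ we have $e_k\le0.3\epsilon$. One more half-step gives $v$ with $\|v-v^*\|_\infty\le0.35\epsilon$. Finally, estimate $\ip bv=\sum_jb_j(v_j+2)-2$ by (P3). The summands are nonnegative, and the error is at most $0.15\epsilon$ for large $n$. Since the value is $\ip b{v^*}$, the total error is at most $\epsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}(b)}
We adapt known algorithmic ideas to approximate sums. The saving of $\log\log n$ comes from the distributed covering algorithms of \cite{BCS,BEKS}; see also \cite{BCGS} for matchings. The last step is a greedy method over a cone, as in \cite{LTRJ}. Fix a power of two $\zeta\le\min\{\epsilon,1\}/10$. Constants below depend only on $\zeta$ and $\kappa$.

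\medskip\noindent{\bf Step 1: reduction to capacitated matching.} Let $\theta_0(y)$ be $\tau\log y$ clipped to $[-1,1]$. For $\tau=\infty$, let it be the sign of $y-1$. For a bounded nondecreasing function $\theta$, put
\[
V[\theta]=\min_{T\ge0,\ T^\top\one=b}\ \ip CT+\sum_i\int_{a_i}^{(T\one)_i}\theta(y/a_i)\,dy .
\]
We claim that $V[\theta_0]=V_{\tau,0}$. For finite $\tau$, let $T$ attain $V_{\tau,0}$ and put $r=T\one$. All $r_i$ are positive, because the penalty has derivative $-\infty$ at zero. Moving a little mass within a column shows that the numbers $\tau\log(r_i/a_i)$ differ by at most $1$. They include a nonnegative and a nonpositive number, so they all lie in $[-1,1]$. The two convex objectives thus have the same value and gradient at $T$, and $T$ minimizes both. For $\tau=\infty$ the penalty is $\|r-a\|_1$. Any plan can be given row sums $a$ by moving mass $\|r-a\|_1/2$ within columns, at cost at most $1$ per unit. This proves the claim.

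Put $\theta=\zeta\lfloor\theta_0/\zeta\rfloor$. Since $\|r-a\|_1\le2$, we have $|V[\theta]-V_{\tau,0}|\le2\zeta$.

Form a complete bipartite graph. Its right vertices are the columns $j$, with capacities $c_j=b_j$. Its left vertices are the pairs $(i,l)$ with $l\in\zeta\mathbb Z\cap[-1,1]$. The capacity of $(i,l)$ is the length of $\{y\in(0,1]:\theta(y/a_i)=l\}$. The edge joining $(i,l)$ to $j$ has weight $\omega_e=3-C_{ij}-l\in[1,4]$.

For a vector $x$ on the edges, let $x(v)$ be its sum at the vertex $v$. Call $x\ge0$ \emph{feasible} if $x(v)\le c_v$ for all $v$. Such a vector has $\|x\|_1\le1$. Let $\OPT\le4$ be the maximum of $\ip\omega x$ over feasible $x$. The weights are positive and the left capacities sum to $n$, so a maximizer fills every column. Since $\theta$ is nondecreasing, $\int_0^{r_i}\theta(y/a_i)\,dy$ is the least cost of dividing mass $r_i$ among the vertices $(i,l)$ at unit prices $l$. Hence
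\[
V[\theta]=3-\int_0^1\theta(y)\,dy-\OPT .
\]
The integral does not depend on the instance. Round the capacities down to multiples of $n^{-\kappa-2}$ and discard vertices of capacity zero. This changes $\OPT$ by $o(1)$, and the rounded data are computed by (P1). It remains to estimate $\OPT$ within $\zeta+o(1)$.

\medskip\noindent{\bf Step 2: a constant-factor subroutine.}
\begin{lemma}\label{lem:weak}
Given a set $F$ of edges, a polynomial-size circuit of depth $O(\log n/\log\log n)$ finds a feasible vector supported on $F$ whose mass is at least $1/8$ of the largest possible.
\end{lemma}
\begin{proof}
Put $K=\lceil\sqrt{\log n}\,\rceil$. Initially $z=0$, and every edge of $F$ is active with offer $y_e=n^{-\kappa-5}$. Repeat the following round.
\begin{enumerate}
\item Add $y_e$ to $z_e$ for each active edge. Let $y(v)$ be the total just added at $v$.
\item Compute estimates $\hat z(v)\in[z(v),2z(v)]$ and $\hat y(v)\in[y(v),2y(v)]$. Freeze $v$ permanently if $\hat z(v)\ge c_v$. Call $v$ \emph{light} in this round if $\hat y(v)\le c_v/K$.
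\item Deactivate all edges with a frozen endpoint. Multiply by $K$ the offer of each active edge with two light endpoints.
\end{enumerate}
The inequality $y(v)\le c_v$ holds in the first round. It persists because offers at $v$ increase only when $v$ is light. An unfrozen vertex begins a round with $z(v)<c_v$, so always $z(v)\le2c_v$. All offers and entries of $z$ are multiples of $n^{-\kappa-5}$ and fit in words. Each round therefore has constant depth.

In a round in which $v$ is not light, $z(v)$ grows by more than $c_v/(2K)$. There are at most $4K$ such rounds for each $v$. The offer of an active edge is at most $1$, so it is multiplied at most $(\kappa+5)\log_Kn$ times. Thus every edge is inactive after $(\kappa+5)\log_Kn+8K+1=O(\log n/\log\log n)$ rounds.

The frozen vertices now cover $F$, and each has $c_v\le2z(v)$. Every feasible vector on $F$ therefore has mass at most $2\sum_vz(v)=4\|z\|_1$. Output $z/2$.
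\end{proof}

\noindent{\bf Step 3: improving the accuracy.} Put $\Lambda=8/\zeta$. For $x\ge0$ define
\[
P(x)=\sum_v\frac{(x(v)-c_v)_+^2}{c_v},\qquad \Phi(x)=\ip\omega x-\frac\Lambda2P(x).
\]
Linear programming duality gives $g_v\in[0,4]$ with $g_u+g_v\ge\omega_{uv}$ and $\sum_vc_vg_v=\OPT$. Hence $\ip\omega x\le\OPT+\sum_vg_v(x(v)-c_v)_+$. Completing the square gives
\begin{equation}\label{eq:top}
\Phi(x)\le\OPT+\sum_v\frac{c_vg_v^2}{2\Lambda}\le\OPT+\zeta\qquad\text{for all }x\ge0 .
\end{equation}
The function $\Phi$ is concave. Its gradient $G=\nabla\Phi(x)$ has entries at most $4$, and
\begin{equation}\label{eq:smooth}
\Phi(x+f)\ge\Phi(x)+\ip Gf-\frac\Lambda2\sum_v\frac{f(v)^2}{c_v}.
\end{equation}

Put $\chi=\zeta^2/(2048\Lambda)$ and $\sigma=\chi\zeta^2/2048$. We use two moves. \emph{Shrink} replaces $x$ by $(1-\chi)x$. \emph{Add} replaces $x$ by $x+\chi z$, where $z$ is the output of Lemma~\ref{lem:weak} on a set $F$ with
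\[
\{e:G_e\ge\zeta/4\}\subseteq F\subseteq\{e:G_e\ge\zeta/8\}.
\]

We claim that if $0\le\Phi(x)\le\OPT-\zeta$, one of the moves increases $\Phi$ by at least $\sigma$. Let $x^*$ be an optimal feasible vector. Then $\Phi(x^*)=\OPT$, and concavity gives $\ip G{x^*}-\ip Gx\ge\zeta$. There are two cases.

Suppose $\ip Gx\le-\zeta/2$. Cauchy--Schwarz over the columns gives $\|x\|_1\le1+\sqrt{P(x)}$. Since $\Phi(x)\ge0$ and $\Lambda\ge16$, we get $8P(x)\le4+4\sqrt{P(x)}$. So $P(x)\le1$ and $\|x\|_1\le2$, and
\[
\sum_vx(v)^2/c_v\le2\sum_vx(v)+P(x)\le9 .
\]
By \eqref{eq:smooth}, Shrink gains at least $\chi\zeta/2-9\Lambda\chi^2/2\ge\sigma$.

Otherwise $\ip G{x^*}\ge\zeta/2$. Edges outside $F$ contribute at most $\zeta/4$, so $x^*$ has mass at least $\zeta/16$ on $F$. Thus $\|z\|_1\ge\zeta/128$ and $\ip Gz\ge\zeta^2/1024$. Feasibility gives $\sum_vz(v)^2/c_v\le2$. By \eqref{eq:smooth}, Add gains at least $\chi\zeta^2/1024-\Lambda\chi^2=\sigma$. This proves the claim.

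Starting from $x=0$, carry out all sequences of at most $I=\lceil4/\sigma\rceil$ moves. There are constantly many. By the claim and \eqref{eq:top}, the largest value of $\Phi$ reached lies in $[\OPT-\zeta,\OPT+\zeta]$.

Every vector reached has entries that fit exactly in words, and satisfies $x(v)\le Ic_v$ and $\|x\|_1\le I$. Therefore (P1) and (P3) give $\Phi(x)$ and every $G_e$ within $o(1)$ in constant depth. Thresholding the estimates of $G_e$ at $3\zeta/16$ gives a valid set $F$. The largest estimate of $\Phi$, found by (P2), then determines $V_{\tau,0}$ within $3\zeta+o(1)\le\epsilon$. The total depth is $O(\log n/\log\log n)$.\qed

\end{document}
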